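# Large-Signal Passivity of Converters With Nonlinear Frequency Droop: Decentralized Stability and the Cost in Quadratic Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which converter behaviors are compatible with the large-signal passivity known for dispatchable virtual oscillator control (dVOC). Consider a smooth, rotation-invariant converter model whose linearization is stable over a compact range of voltage amplitudes and frequencies. We prove that every negative number below its small-signal passivity index is an incremental passivity index of another controller. That controller reproduces the given one exactly under sufficiently slow drifts and small disturbances, and it obeys any prescribed current limit above the steady-state currents. For such controllers on a static grid-connected network, a decentralized small-signal condition ensures global exponential stability. We also find the cost, in quadratic storage, of any smooth frequency droop curve at constant reactive power. As the loss $g$ in passivity index tends to zero, the least stored energy stays bounded if the curve is operator monotone, as the linear droop of dVOC is. Otherwise, for example with a deadband, it grows as $\exp\{(\Lambda+o(1))/(2\pi g)\}$, where $-\Lambda$ is the lowest eigenvalue of the curve's Loewner kernel.

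**Index Terms**—Current limiting, frequency droop, grid-forming control, incremental passivity, transient stability.

## I. Introduction

Renewable power plants contain too many converters, with too little shared model information, for their stability to be assessed centrally. This has led to certificates that each converter can check locally [1]. Most of them concern linearized models [2]–[4], so they do not guarantee recovery from a fault.

He and Dörfler [5] obtained a large-signal certificate. They showed that dVOC is output-feedback passive with a quadratic storage function. Global stability follows when the generalized short-circuit ratio (gSCR) exceeds the passivity shortage of every converter. They also suggested that classical grid-forming controls can hardly have this property. Later large-signal results treat particular controllers, through incremental passivity [6] or through energy functions with current limiting [7]. In general, passive linearizations are necessary for incremental passivity but not sufficient; see [8] for the analogous issue in gain scheduling, and [9] for simple nonlinear elements that fail to be incrementally passive.

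Grid codes prescribe terminal behavior, such as inertia and droop curves with deadbands. We therefore ask which behaviors admit a certificate of the kind found in [5]. For balanced, rotation-invariant models, we give three answers.

- A smooth converter with stable linearizations can be altered outside normal operation so that its large-signal index comes arbitrarily close to its small-signal index, capped at zero. A hard current limit is included, and no better index is possible (Theorem 1).
- The altered converters are globally exponentially stable on static grid-connected networks under a small-signal gSCR condition (Theorem 2).
- The quadratic storage needed for a droop curve is either bounded or exponential in the inverse index loss, and we find the exact exponent (Theorem 3).

The first step of the proof is classical: a scattering transformation followed by Kirszbraun's theorem [10], as in Minty's work [11]. Scattering is also used in [12] to fit incrementally dissipative models to data. The main difficulty here is the *band of frequencies*. Two steady states with different frequencies beat against each other, and a single storage function must absorb the energy exchanged by all such pairs. We build it from past incident waves and future reflected waves, an idea borrowed from Lax–Phillips theory [13], and average over many time scales.

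## II. System Model With Feedback Connection

We consider balanced signals in a frame rotating at the nominal frequency, so $\omega$ denotes a frequency deviation. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle a,b\rangle=\Re\{\bar ab\}$. A phase shift acts on voltages and currents by $e^{j\theta}$, and on states by a $2\pi$-periodic orthogonal group $R_\theta=e^{\theta J}$. A map is *equivariant* if it commutes with phase shifts. The symbol $\Delta$ denotes the difference of two values, $\nu=\omega_1-\omega_2$, and $c,C$ are positive constants that may change between formulas.

*1) Converter Dynamics:* Let $v$ be the terminal voltage and $i$ the output current. As in [5], fix an angle $\varphi$ and put $u=-e^{j\varphi}i$. The given converter is

$$\dot z=f(z,v),\qquad u=h(z,v), \tag{1}$$

with $z$ finite-dimensional and $f,h$ equivariant. Equivariance means that the converter has no access to the grid phase. This form covers voltage sources behind a virtual impedance as well as current sources. Current tracking is taken to be ideal.

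*2) Normal Operation:* Operating points $\xi=(v,\omega)$ range over

$$\mathcal O=\{(v,\omega): r_-\le|v|\le r_+,\ \omega\in\Omega\},$$

where $r_->0$ and $\Omega$ is a compact interval.

**Assumption 1.** Near $\mathcal O$ there is a smooth equivariant family of steady states $z_{\rm s}(\xi)$, that is, $f(z_{\rm s}(\xi),v)=\omega Jz_{\rm s}(\xi)$. The maps $f,h$ are smooth near these states, and $A=\partial_zf-\omega J$ is Hurwitz for every $\xi\in\mathcal O$.

Let $u_{\rm s}(\xi)=h(z_{\rm s}(\xi),v)$ and $B=\partial_vf$. The $2\times2$ admittance is $G_\xi(s)=\partial_zh\,(sI-A)^{-1}B+\partial_vh$, and the *small-signal index* is

$$\delta_{\rm ss}=\inf_{\xi\in\mathcal O,\ s\in j\mathbb R}\lambda_{\min}\Bigl(\tfrac12\bigl(G_\xi(s)+G_\xi(s)^{\mathsf H}\bigr)\Bigr).$$

A piecewise continuous waveform $v(t)$ is *$\epsilon$-normal* if there is a Lipschitz curve $\xi_{\rm r}(t)=(v_{\rm r}(t),\omega_{\rm r}(t))$ in $\mathcal O$ with

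$$|v-v_{\rm r}|\le\epsilon,\qquad|\dot v_{\rm r}-j\omega_{\rm r}v_{\rm r}|\le\epsilon,\qquad|\dot\omega_{\rm r}|\le\epsilon .$$

Amplitude and frequency may thus drift through the whole range, with small disturbances of any speed superposed.

*3) Network Representation:* The converters are connected to the grid voltage $v_{\rm g}$ by

$$\boldsymbol u=-e^{j\varphi}(\boldsymbol Y\boldsymbol v-\boldsymbol yv_{\rm g}). \tag{2}$$

Let $\varepsilon_{\rm net}$ be the smallest eigenvalue of the Hermitian part of $e^{j\varphi}\boldsymbol Y$. This is the gSCR of [5].

## III. Passivity and Stability Results

For two quadruples $(x,v,\dot x,u)$, define the dissipation

$$\mathcal D=\langle\Delta v,\Delta u\rangle-\delta|\Delta v|^2-\langle\Delta x,\Delta\dot x\rangle .$$

We call a controller $\dot x=F(x,v)$, $u=H(x,v)$ *$\delta$-passive* if it is finite-dimensional, equivariant and globally Lipschitz, and if for some $\kappa>0$

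$$\mathcal D\ge\kappa|\Delta x|^2\quad\text{for all pairs of states and voltages.} \tag{3}$$

This is a strict, incremental form of the inequality in [5], with storage $\frac12|\Delta x|^2$. For $\delta<0$ we use the waves $b=u/\sqrt{2|\delta|}$ and $a=b+\sqrt{2|\delta|}\,v$, for which

$$2\mathcal D=|\Delta a|^2-|\Delta b|^2-2\langle\Delta x,\Delta\dot x\rangle. \tag{4}$$

### A. Passive Extension With a Current Limit

**Proposition 1.** Let $\delta<0$, and let $\mathcal S$ be a rotation-invariant set of quadruples with finite-dimensional $x$ and $|u|\le I_{\max}$. Suppose that all pairs in $\mathcal S$ satisfy

$$\mathcal D\ge c\,(|\Delta x|^2+|\Delta v|^2+|\Delta\dot x|^2+|\Delta u|^2).$$

Then $\mathcal S$ lies in the graph of a $\delta$-passive controller with $|H|\le I_{\max}$ everywhere.

*Proof.* By (4), any two quadruples satisfy

$$|\Delta x+c\Delta\dot x|^2+c|\Delta b|^2=|\Delta x|^2+c|\Delta a|^2-2c\mathcal D+c^2|\Delta\dot x|^2. \tag{5}$$

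On $\mathcal S$ the last two terms sum to at most $-c\mathcal D$. Hence

$$\mathcal T:(x,\sqrt c\,a)\mapsto(x+c\dot x,\sqrt c\,b)$$

is well defined there and has a Lipschitz constant $\gamma<1$.

Kirszbraun's theorem states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $\mathcal T$, average $R_{-\theta}\mathcal TR_\theta$ over $\theta$, and project the last component onto the disc corresponding to $|u|\le I_{\max}$. The result is equivariant, $\gamma$-Lipschitz, and unchanged on the data.

Given $(x,v)$, substitute $a=b+\sqrt{2|\delta|}\,v$. The last component of $\mathcal T$ becomes a contraction equation for $b$. Its unique solution is Lipschitz and equivariant in $(x,v)$, and it defines $H$. The first component then defines $F$. Finally, (5) gives $2c\mathcal D\ge(1-\gamma^2)|\Delta x|^2$. ∎

### B. Passivity Across a Frequency Band

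For $\tau_0>0$ and $n\ge1$, put $\tau_l=2^l\tau_0$ and

$$w(t)=\frac1n\sum_{l=1}^ne^{-t/\tau_l},\qquad \rho+j\sigma=-\int_0^\infty w'(t)e^{j\nu t}dt=\frac1n\sum_{l=1}^n\frac1{1-j\nu\tau_l}.$$

Then $0<\rho\le1$, and for all real $\nu$,

$$\rho\,\nu^2\tau_0^2\le1-\rho,\qquad\sigma^2\le\frac{32}{n}(1-\rho). \tag{6}$$

The first inequality holds term by term. For the second, let $y=\min\{1,|\nu|\tau_n\}$. Summing geometric series gives $n|\sigma|\le\sum_l\min\{|\nu\tau_l|,|\nu\tau_l|^{-1}\}\le4y$, while the term $l=n$ gives $n(1-\rho)\ge y^2/2$.

**Proposition 2.** Let Assumption 1 hold, let $\mathcal O$ have nonempty interior, and let $\delta<\min\{0,\delta_{\rm ss}\}$. For every $M>0$ there is a smooth map $X$ from a neighborhood of $\mathcal O$ into some $\mathbb C^d$, with $X(e^{j\theta}v,\omega)=e^{j\theta}X(v,\omega)$, such that on $\mathcal O$:

1. the quadruples $(X,v,j\omega X,u_{\rm s})$ satisfy $\mathcal D\ge c|\Delta\xi|^2$;
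2. $|\Delta X|\ge c|\Delta\xi|$, and the real Jacobian satisfies $(\partial X)^{\mathsf T}\partial X\succeq MI$.

*Proof.* *Step 1: static estimates.* Fix $\omega$. Equivariance gives $u_{\rm s}=y(|v|)v$ for a complex function $y$. Differentiating the steady-state equation gives $\partial_vu_{\rm s}=G_\xi(0)$, whose symmetric part is at least $\delta_{\rm ss}I$. Testing in the direction $jv$ yields $\Re y\ge\delta_{\rm ss}$.

Extend $u_{\rm s}$ to $|v|<r_-$ by $y(r_-)v$. Integration along segments of the disc $|v|\le r_+$ gives $\langle\Delta v,\Delta u\rangle\ge\delta_{\rm ss}|\Delta v|^2$, that is,

$$|\Delta a|^2-|\Delta b|^2\ge2(\delta_{\rm ss}-\delta)|\Delta v|^2 .$$

Since $|\Delta a|\le C|\Delta v|$, we get $|\Delta b|\le\gamma|\Delta a|$ with $\gamma<1$ independent of $\omega$. Comparing with $v=0$, and then allowing $\omega$ to vary, we obtain on $\mathcal O$

$$|a|\ge a_0>0,\quad|b|\le\gamma|a|,\quad|\Delta b|\le\gamma|\Delta a|+C|\nu|,\quad|\Delta\xi|\le C(|\Delta a|+|\nu|). \tag{7}$$

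*Step 2: the state.* Define $X(\xi)\in L^2([0,\infty);\mathbb C^2)$ by

$$X(\xi)(t)=\sqrt{w(t)}\,\bigl(ae^{-j\omega t},\ be^{j\omega t}\bigr).$$

This map is smooth because $w$ decays exponentially. Write $\Delta a(t)=a_1e^{j\omega_1t}-a_2e^{j\omega_2t}$, and likewise $\Delta b(t)$. Then

$$2\langle\Delta X,\Delta(j\omega X)\rangle=\int_0^\infty w\,\frac{d}{dt}\bigl(|\Delta b(t)|^2-|\Delta a(-t)|^2\bigr)dt .$$

Integrating by parts with $w(0)=1$ and using (4),

$$2\mathcal D=\int_0^\infty(-w')\bigl(|\Delta a(-t)|^2-|\Delta b(t)|^2\bigr)dt. \tag{8}$$

*Step 3: comparing past and future.* For a pair $(a_1,a_2)$, put

$$\|a\|_\rho^2=\rho|\Delta a|^2+(1-\rho)(|a_1|^2+|a_2|^2)=\tfrac{1+\rho}2|a_1-a_2|^2+\tfrac{1-\rho}2|a_1+a_2|^2 .$$

Direct integration gives

$$\int_0^\infty(-w')|\Delta a(\pm t)|^2dt=\|a\|_\rho^2\pm2\sigma\Im\{a_1\bar a_2\}.$$

The second expression for $\|a\|_\rho^2$ is at least $2\sqrt{1-\rho}\,|\Im\{a_1\bar a_2\}|$. The same statements hold for $b$. With $\epsilon_n=\sqrt{32/n}$, (6) and (8) therefore give

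$$2\mathcal D\ge(1-\epsilon_n)\|a\|_\rho^2-(1+\epsilon_n)\|b\|_\rho^2 .$$

The first expression for the norm, together with (6) and (7), gives

$$\|b\|_\rho\le\gamma\|a\|_\rho+C\sqrt\rho\,|\nu|\le\Bigl(\gamma+\frac{C}{a_0\tau_0}\Bigr)\|a\|_\rho .$$

For large $\tau_0$ and $n$, it follows that $\mathcal D\ge c\|a\|_\rho^2$. Moreover, $\|a\|_\rho^2$ is bounded below by both $\frac12|\Delta a|^2$ and $2a_0^2\nu^2\tau_0^2/(1+\nu^2\tau_0^2)$. Since $\nu$ is bounded, (7) proves claim 1.

For claim 2, the bound $w\ge e^{-t/\tau_0}$ gives

$$|dX|^2\ge\int_0^\infty e^{-t/\tau_0}|da-jta\,d\omega|^2dt\ge\frac{\tau_0}3\bigl(|da|^2+\tau_0^2a_0^2\,d\omega^2\bigr).$$

By (7), this is at least $2M|d\xi|^2$ for large $\tau_0$. Also, $X(\xi)$ determines $(a,\omega)$ and hence $\xi$. An injective immersion is bi-Lipschitz on a compact set, so $|\Delta X|\ge c|\Delta\xi|$.

*Step 4: truncation.* Take finite-rank complex orthogonal projections $\Pi$ converging strongly to the identity. By compactness, $(I-\Pi)X\to0$ in $C^1(\mathcal O)$. Any two points of $\mathcal O$ are joined within $\mathcal O$ by a path of length at most $C|\Delta\xi|$. Thus the Lipschitz constants of $(I-\Pi)X$ and $(I-\Pi)j\omega X$ tend to zero. Replacing $X$ by $\Pi X$ changes $\mathcal D$ by $o(1)|\Delta\xi|^2$, and both claims persist. ∎

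### C. Passivity Index of General Converter Dynamics

**Theorem 1.** Let Assumption 1 hold. Let $\delta<\min\{0,\delta_{\rm ss}\}$ and $I_{\max}>\max_{\mathcal O}|u_{\rm s}|$. There exist $\epsilon>0$ and a $\delta$-passive controller with the following properties.

1. Its current never exceeds $I_{\max}$.
2. For each $\xi\in\mathcal O$, it has a steady state with output $u_{\rm s}(\xi)$.
3. Suppose that $v(t)$ is $\epsilon$-normal and $|z(0)-z_{\rm s}(\xi_{\rm r}(0))|\le\epsilon$. From an initial state depending only on $z(0)$ and $\xi_{\rm r}(0)$, the controller delivers exactly the current of (1) for all $t\ge0$.

Conversely, no controller with properties 1 and 3 is incrementally passive with an index above $\min\{0,\delta_{\rm ss}\}$, for any nonnegative storage that vanishes on equal states.

*Proof.* Enlarge $\mathcal O$ to a range $\mathcal O'$ that contains it in its interior and still satisfies the hypotheses.

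*Step 1: local storage.* The strict Kalman–Yakubovich–Popov lemma [14] turns the frequency inequality $\delta<\delta_{\rm ss}$ into the existence, for each $\xi$, of a symmetric $P$ such that

$$\mathcal D_\xi(dz,dv)=\langle dv,du\rangle-\delta|dv|^2-dz^{\mathsf T}P(A\,dz+B\,dv)$$

is positive definite, where $du=\partial_zh\,dz+\partial_vh\,dv$. Taking $dv=0$ shows that $P\succ0$, since $A$ is Hurwitz. The condition is open in $\xi$ and convex in $P$. A partition of unity on real $v>0$, followed by rotation, makes $P(\xi)$ smooth and equivariant.

Let $Z=\partial z_{\rm s}$. Apply Proposition 2 on $\mathcal O'$ with $M$ so large that $\Gamma=(\partial X)^{\mathsf T}\partial X\succ Z^{\mathsf T}PZ$. By Schur complements, $W=P^{-1}-Z\Gamma^{-1}Z^{\mathsf T}\succ0$.

*Step 2: a hidden observer.* Append to (1) an estimate $\hat\xi=(\hat v,\hat\omega)$ that does not affect $u$:

$$\dot{\hat\xi}=(j\hat\omega\hat v,0)+K(\hat\xi)e,\qquad e=\bigl(z-z_{\rm s}(\hat\xi),\ v-\hat v\bigr). \tag{9}$$

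The gain $K$ is chosen below. Define the equivariant map

$$x=\Psi(z,\hat\xi)=\Bigl(X(\hat\xi),\ W(\hat\xi)^{-1/2}\bigl(z-z_{\rm s}(\hat\xi)\bigr)\Bigr).$$

By the chain rule, $(x,v,\dot x,u)$ is a smooth function of $\chi=(z,\hat\xi,v)$. At points with $e=0$, we shall make the quadratic form

$$\mathcal Q(d\chi)=\langle dv,du\rangle-\delta|dv|^2-\langle dx,d\dot x\rangle$$

positive definite.

Fix such a point, with frequency $\omega$. Put $\eta=d\hat\xi-\Gamma^{-1}Z^{\mathsf T}P\,dz$ and $S=\Gamma+Z^{\mathsf T}W^{-1}Z$. Completing the square gives

$$|dx|^2=d\hat\xi^{\mathsf T}\Gamma\,d\hat\xi+|W^{-1/2}(dz-Z\,d\hat\xi)|^2=dz^{\mathsf T}P\,dz+\eta^{\mathsf T}S\eta. \tag{10}$$

Passing to the frame rotating at $\omega$ makes the point an equilibrium. It leaves $\mathcal Q$ unchanged, because $J$ is skew-symmetric. Differentiating (10) along the linearized dynamics in this frame gives

$$\mathcal Q=\mathcal D_\xi(dz,dv)-\eta^{\mathsf T}S\dot\eta .$$

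The gain enters only through the term $-\eta^{\mathsf T}SK\,de$.

If $de=0$, then $\Gamma\eta=(\Gamma-Z^{\mathsf T}PZ)d\hat\xi$. Hence $d\chi\mapsto(\eta,de)$ is injective, and so is a linear isomorphism. In these coordinates,

$$\mathcal Q=\mathcal Q_1(\eta)+\eta^{\mathsf T}(Q_{12}-SK)\,de+\mathcal Q_2(de),$$

where $\mathcal Q_1,Q_{12},\mathcal Q_2$ do not depend on $K$. The form $\mathcal Q_2$ is positive definite, since $\mathcal Q=\mathcal D_\xi$ when $\eta=0$. The directions with $de=0$ are tangent to the family of steady states, on which $x=(X,0)$ and $\dot x=(j\omega X,0)$. So $\mathcal Q_1$ is positive definite by Proposition 2. The choice $K=S^{-1}Q_{12}$ is smooth and equivariant, and it makes $\mathcal Q$ positive definite.

*Step 3: extension.* We claim that $\mathcal D\ge c|\Delta\chi|^2$ on a tube

$$\mathcal K=\{\chi:\hat\xi\in\mathcal O',\ |e|\le\varrho\}$$

for some $c,\varrho>0$. Otherwise there are convergent sequences of pairs with $e\to0$ and $\limsup\mathcal D/|\Delta\chi|^2\le0$. Distinct limits contradict Proposition 2. If the limits coincide, then $\Delta\chi/|\Delta\chi|$ accumulates at a unit vector with $\mathcal Q\le0$, contradicting Step 2.

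The quadruples are Lipschitz in $\chi$ on $\mathcal K$. Proposition 1 thus gives a $\delta$-passive controller with property 1, after shrinking $\varrho$ so that $|u|\le I_{\max}$ on $\mathcal K$. The states $x_{\rm s}(\xi)=(X(\xi),0)$ give property 2.

*Step 4: exact agreement.* Let $v(t)$ be $\epsilon$-normal. Start (9) at $\xi_{\rm r}(0)$ and the new controller at $\Psi(z(0),\xi_{\rm r}(0))$. The curve $x_{\rm s}(\xi_{\rm r}(t))$ solves $\dot x=F(x,v(t))$ up to an error $O(\epsilon)$. By (3) with $\Delta v=0$,

$$|x(t)-x_{\rm s}(\xi_{\rm r}(t))|\le C\epsilon\quad\text{for all }t\ge0 .$$

While $\chi\in\mathcal K$, uniqueness of solutions gives $x=\Psi(z,\hat\xi)$, and the outputs agree. Since $X$ is bi-Lipschitz, we then have $|\hat\xi-\xi_{\rm r}|+|e|\le C\epsilon$. For small $\epsilon$, $\chi$ stays away from the boundary of $\mathcal K$ and never leaves. This proves property 3.

*Converse.* Two trajectories with the same initial state satisfy

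$$\int_0^t\bigl(\langle\Delta v,\Delta u\rangle-\delta|\Delta v|^2\bigr)\ge0 .$$

Bounded currents and large $\Delta v$ force $\delta\le0$. Next perturb a steady state by a sinusoid whose amplitude tends to zero. By property 3, the inequality passes to the linearization of (1). Letting $t\to\infty$ gives $\delta\le\delta_{\rm ss}$. ∎

**Remark 1.** The obstacle to large-signal passivity of classical controls, raised in [5], lies in how they behave away from normal operation. Their inertia, damping and droop can all be kept. Theorem 1 is an existence result, and we give no estimate of $\epsilon$ or of the controller order.

### D. Decentralized Stability Conditions

**Theorem 2.** Let each converter $k$ satisfy Assumption 1, and suppose that for some $\varepsilon_0>0$

$$\delta_{{\rm ss},k}+\varepsilon_0>0\quad\text{for all }k. \tag{11}$$

Replace each converter by a controller from Theorem 1 with $\delta=-\varepsilon_0$, and let $\kappa$ be the smallest of their rates in (3).

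1. Let $\boldsymbol Y(t)$ and $\boldsymbol y(t)v_{\rm g}(t)$ be bounded and piecewise continuous, with $\inf_t\varepsilon_{\rm net}(t)>\varepsilon_0$. Then the closed loop is well posed, and any two solutions satisfy $|\Delta\boldsymbol x(t)|\le e^{-\kappa t}|\Delta\boldsymbol x(0)|$.
2. If, in addition, the network is constant and $v_{\rm g}=Ve^{j\omega t}$, there is a unique synchronous steady state, and it is globally exponentially stable. If the original plant has a steady state belonging to the families in Assumption 1, the two have the same voltages and currents.

*Proof.* By (3) with $\Delta x=0$, the map $\boldsymbol v\mapsto\boldsymbol H(\boldsymbol x,\boldsymbol v)+e^{j\varphi}\boldsymbol Y\boldsymbol v$ is strongly monotone with modulus $\varepsilon_{\rm net}-\varepsilon_0$. It is also Lipschitz. Hence (2) has a unique solution $\boldsymbol v$, which is Lipschitz in $\boldsymbol x$. Summing (3) over the converters gives

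$$\frac{d}{dt}\tfrac12|\Delta\boldsymbol x|^2\le-\kappa|\Delta\boldsymbol x|^2-(\varepsilon_{\rm net}-\varepsilon_0)|\Delta\boldsymbol v|^2,$$

which proves claim 1.

In case 2, the system is autonomous in the frame rotating at $\omega$. Its flow maps are commuting contractions, so they share a unique fixed point, which attracts all solutions exponentially. The last assertion follows from property 2 of Theorem 1 and uniqueness. ∎

**Remark 2.** Each controller depends only on its own converter and on $\varepsilon_0$. In case 2, the plant recovers from every state that a fault can leave behind, and the current limits hold throughout.

### E. Storage Cost of a Droop Curve

We now prescribe only the steady-state law

$$u=\bigl(\delta_0+j\beta(\omega)\bigr)v,\qquad|v|=1,\ \omega\in\Omega, \tag{12}$$

where $\beta:\mathbb R\to\mathbb R$ is smooth and $\Omega$ has length $|\Omega|>0$. For $\varphi=\pi/2$, this means constant reactive power $q=-\delta_0$ and frequency droop $p=-\beta(\omega)$. Comparing two phases at one frequency shows that the index cannot exceed $\delta_0$.

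For $g>0$, consider all $(\delta_0-g)$-passive controllers that realize (12) by steady states $x=R_{\omega t}x_{\rm s}(\omega)$, $v=e^{j\omega t}$, with $x_{\rm s}$ continuous. Let $\mathcal E(g)$ be the infimum of $\max_\Omega\frac12|x_{\rm s}|^2$ over these controllers. The *Loewner kernel* of $\beta$ is

$$L(\omega_1,\omega_2)=\frac{\beta(\omega_1)-\beta(\omega_2)}{\omega_1-\omega_2}.$$

It defines a compact self-adjoint operator on $L^2(\Omega)$. Let $-\Lambda\le0$ be the bottom of its spectrum.

**Theorem 3.** The energy $\mathcal E(g)$ is finite for every $g>0$. If $\Lambda=0$, it stays bounded as $g\to0$. If $\Lambda>0$, then

$$\lim_{g\to0}\ g\ln\mathcal E(g)=\frac{\Lambda}{2\pi}. \tag{13}$$

*Proof.* Subtracting $\delta_0v$ from $u$, we may take $\delta_0=0$ and $\delta=-g$. For two steady states with phase difference $\psi$, we have $\dot\psi=\nu$ and

$$\mathcal D=2g(1-\cos\psi)+\nu L\sin\psi-\frac{d}{dt}\tfrac12|\Delta x|^2. \tag{14}$$

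*Lower bound.* The map $\frac12(I-R_\pi)$ is an orthogonal projection. Therefore

$$K_{\rm o}(\omega_1,\omega_2)=\tfrac12\bigl\langle(I-R_\pi)x_{\rm s}(\omega_1),\,x_{\rm s}(\omega_2)\bigr\rangle$$

is a positive semidefinite kernel. Let $\nu>0$. The storage changes by $2K_{\rm o}$ as $\psi$ goes from $0$ to $\pi$, and by $-2K_{\rm o}$ as $\psi$ goes from $\pi$ to $2\pi$. Integrating $\mathcal D\ge0$ over these two half-periods gives

$$|K_{\rm o}-L|\le\pi g/|\nu| .$$

Also $|K_{\rm o}-L|\le B_0$, where $B_0=\max_\Omega|x_{\rm s}|^2+\max_\Omega|\beta'|$. Schur's test now yields

$$\Lambda\le\|K_{\rm o}-L\|\le\int_{-|\Omega|}^{|\Omega|}\min\Bigl\{B_0,\frac{\pi g}{|\nu|}\Bigr\}d\nu\le2\pi g\Bigl(1+\ln^+\frac{B_0|\Omega|}{\pi g}\Bigr).$$

For $\Lambda>0$, this gives $\liminf g\ln\mathcal E(g)\ge\Lambda/(2\pi)$.

*Upper bound, Step 1: reduction to kernels.* Let $K_m$, $m\ge1$, be finitely many positive semidefinite $C^2$ kernels on $\Omega$. Write $K_m(\omega_1,\omega_2)=(X_m(\omega_1),X_m(\omega_2))$ in a separable complex Hilbert space, with the inner product linear in its first argument. The maps $X_m$ are $C^1$, because inner products of their difference quotients are averages of $\partial_1\partial_2K_m$.

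To $v=e^{j\theta}$ assign the state $x=(e^{jm\theta}X_m(\omega))_m$. Then

$$|x|^2=\sum_mK_m(\omega,\omega),\qquad\frac{d}{dt}\tfrac12|\Delta x|^2=\nu\sum_mm\,\Im\{K_me^{jm\psi}\}. \tag{15}$$

Suppose that $\mathcal D\ge c(|\Delta v|^2+\nu^2)$. We can then truncate each $X_m$ as in Step 4 of Proposition 2 and apply Proposition 1. This gives $2\mathcal E(g)\le\max_\omega\sum_mK_m(\omega,\omega)$.

*Step 2: shaping the beat.* Fix $\alpha\in(0,1)$. Let $\Phi(\nu)=(1+|\nu|)e^{-|\nu|}$, whose Fourier transform is $4/(1+t^2)^2$. For even $m\ge2$, let $c_m=4/(m^2-1)$, so that

$$\pi|\sin\psi|+\sum_{m\text{ even}}c_m\cos m\psi=2,\qquad\sum_{m\text{ even}}c_m=2 .$$

For an even $m_0$, define the $C^2$ positive-definite functions

$$N_1(\nu)=\frac{\pi\alpha}2\int_0^1\Phi(s\nu)\,ds,\qquad N_m(\nu)=\frac{\alpha c_m}{mn}\sum_{l=1}^n\frac{\tau_l}{1-j\nu\tau_l}\quad(m=2,4,\dots,m_0).$$

Put $\mathcal P(\nu,\psi)=\nu\sum_mm\,\Im\{N_m(\nu)e^{jm\psi}\}$. For even $m$ we have $m\nu N_m=\alpha c_m(\sigma+j(1-\rho))$. Also,

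$$|\nu|N_1\le\pi\alpha\min\{1,|\nu|\}\le\pi\alpha(1-\rho+\rho|\nu|).$$

Using (6) and $\sum_{m>m_0}c_m=2/(m_0+1)$, we get

$$\mathcal P\le\alpha\Bigl(2+\frac2{m_0+1}+\frac\pi{\tau_0}+2\sqrt{\frac{32}n}\Bigr).$$

Fix $m_0,\tau_0,n$ so large that $\mathcal P\le2-\epsilon$ for some $\epsilon\in(0,1)$.

*Step 3: nearby frequencies.* For $T_0\ge1$, put $\zeta=1/(1+j\nu T_0)$ and $N_*=2T_0\zeta$, another positive-definite function. Then

$$\begin{aligned}\mathcal M(\nu,\psi)&:=2(1-\cos\psi)-\nu\Im\{N_*e^{j\psi}\}\\&=2-2\Re\{\zeta e^{j\psi}\}=|1-\zeta e^{j\psi}|^2+|1-\zeta|^2 .\end{aligned}$$

Consequently,

$$\mathcal M\ge\max\Bigl\{\tfrac12|1-e^{j\psi}|^2,\ \frac{\nu^2T_0^2}{1+\nu^2T_0^2},\ 2-2|\zeta|\Bigr\}. \tag{16}$$

If $|\nu|T_0\ge4/\epsilon$, then $\mathcal M\ge2-\epsilon/2$, so $\mathcal P\le(1-\epsilon/4)\mathcal M$. If $|\nu|T_0\le4/\epsilon$, then, because each $N_m(0)$ is real,

$$|\mathcal P|\le C|\nu|\bigl(|1-e^{j\psi}|+|\nu|\bigr)\le C\mathcal M/T_0,$$

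with constants independent of $T_0$. Fixing $T_0$ large gives

$$\mathcal M-\mathcal P\ge\tfrac\epsilon4\,\mathcal M\quad\text{for all }\nu,\psi. \tag{17}$$

None of these choices depends on $g$.

*Step 4: scaling.* For $T>0$, set

$$K_1=L+gT\bigl(N_1+N_*\bigr)(T\nu),\qquad K_m=gTN_m(T\nu)\quad(m=2,4,\dots,m_0).$$

By (14) and (15), $\mathcal D=g(\mathcal M-\mathcal P)(T\nu,\psi)$. By (16) and (17), this is at least $c(|\Delta v|^2+\nu^2)$. It remains to choose $T$ so that $K_1\succeq0$.

Fix $\Lambda'>\Lambda$. Multiplying by a cutoff in each variable, extend $L|_{\Omega^2}$ to a symmetric kernel $\tilde L\in C_c^\infty(\mathbb R^2)$. If the cutoff is tight enough, continuity in the Hilbert–Schmidt norm gives $\tilde L\succeq-\frac12(\Lambda+\Lambda')I$ on $L^2(\mathbb R)$.

Let $\mathcal R_s=I-s^{-2}\partial_\omega^2$. As $s\to\infty$, $\mathcal R_s\tilde L\mathcal R_s\to\tilde L$ in the Hilbert–Schmidt norm. Hence, for some $s_0$ independent of $g$,

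$$\tilde L\succeq-\Lambda'\,\mathcal R_{s_0}^{-2}.$$

The operator $\mathcal R_s^{-2}$ has kernel $\frac s4\Phi(s\nu)$, and its Fourier multiplier $(1+t^2/s^2)^{-2}$ increases with $s$. For $T\ge s_0$, the kernel $TN_1(T\nu)$ therefore defines on $L^2(\Omega)$ the form

$$2\pi\alpha\int_0^T\mathcal R_s^{-2}\,\frac{ds}s\ \succeq\ 2\pi\alpha\ln(T/s_0)\,\mathcal R_{s_0}^{-2}.$$

Thus $K_1\succeq0$ for $T=s_0\exp\{\Lambda'/(2\pi\alpha g)\}$. Step 1 gives $2\mathcal E(g)\le\max_\Omega|\beta'|+CgT$, with $C$ independent of $g$. This proves finiteness and $\limsup g\ln\mathcal E(g)\le\Lambda'/(2\pi\alpha)$. Letting $\alpha\to1$ and $\Lambda'\to\Lambda$ proves (13).

If $\Lambda=0$, take only $K_1=L+gN_*$, with $T_0=1$. Then $K_1\succeq0$ and $\mathcal D=g\mathcal M$, so $2\mathcal E(g)\le\max_\Omega|\beta'|+2g$. ∎

**Remark 3.** By Loewner's theorem [15], $\Lambda=0$ exactly when $\beta$ is operator monotone on the interior of $\Omega$. Such functions are analytic, and those that are operator monotone on all of $\mathbb R$ are affine. This singles out dVOC, for which $\beta(\omega)=\omega/\eta+\text{const}$, with $\eta$ the droop gain. The constant kernel $L=1/\eta$ corresponds to the storage $|\Delta v|^2/(2\eta)$ of [5]. A nonconstant curve with a deadband or a saturated segment in $\Omega$ is not analytic, so it has $\Lambda>0$.

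**Remark 4.** For the law (12), the condition $\delta+\varepsilon_{\rm net}>0$ reads $g<{\rm gSCR}-q$. Thus (13) gives the cost of certifying operation near this limit. The lower bound holds for controllers of every order. We do not claim it for nonquadratic storage functions.

## IV. Validation

We illustrate the conditions analytically for a virtual synchronous machine. Take $\varphi=\pi/2$, an internal voltage $E=e^{j\vartheta}$, a virtual reactance $1/y_0$, and

$$u=y_0(v-E),\qquad M\ddot\vartheta=-\beta(\dot\vartheta)-p,\qquad p=-y_0\langle jE,v\rangle .$$

Writing $\dot E=(j\dot\vartheta+1-|E|^2)E$ puts this in the form (1) and adds only an unexcited stable mode.

Consider the steady states with $r=\langle E,v\rangle=\sqrt{|v|^2-p^2/y_0^2}>0$. Let $D=\beta'(\omega)>0$, and let $\boldsymbol n=jE\in\mathbb R^2$. Linearization gives

$$G(s)=y_0\Bigl(I-\frac{\Theta(s)}r\,\boldsymbol n\boldsymbol n^{\mathsf T}\Bigr),\qquad\Theta(s)=\frac{y_0r}{Ms^2+Ds+y_0r}.$$

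Suppose that the damping ratio is at least $1/2$ throughout $\mathcal O$, that is, $D^2\ge My_0r$. Then $\Re\Theta\le1=\Theta(0)$ on the imaginary axis, so

$$\delta_{\rm ss}=y_0\bigl(1-1/\min\nolimits_{\mathcal O}r\bigr).$$

For $y_0=4$, $0.9\le|v|\le1.1$ and $|p|\le1$ pu, we obtain $\delta_{\rm ss}>-0.63$ and steady-state currents below $1.14$ pu. By Theorem 2, any number of such machines can be modified to be globally exponentially stable on every network with ${\rm gSCR}>0.63$. The modified machines obey a $1.2$ pu current limit and behave as before in normal operation. The unmodified machine is not globally stable even on a single line, where it has a second equilibrium.

For classical droop control, a much larger set of behaviors can be kept. Let $M=0$ and $\beta(\omega)=D\omega-p^\star$. Then $D\dot E=jp^\star E+u+y_0(1-r)E$ on $|E|=1$. With $x=\sqrt D\,E$, any two points with $r\ge r_0\in(0,1]$ satisfy

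$$\mathcal D\ge y_0|\Delta v-\Delta E|^2-y_0(1-r_0)|\Delta E|^2-\delta|\Delta v|^2 .$$

This form is positive definite when $\delta<y_0(1-1/r_0)$, so Proposition 1 applies directly to such points with $|u|\le I_{\max}$. For $y_0=4$, the bound $|u|\le1.2$ implies $r\ge0.7$. Hence, for ${\rm gSCR}>1.72$, global exponential stability is achieved while keeping *every* droop trajectory that respects the current limit, however fast it is.

## V. Conclusion

For smooth, rotation-invariant converters with stable linearizations, the small-signal index determines the best large-signal index that a current-limited controller with the same normal operation can approach. A decentralized small-signal test then guarantees global stability of the modified converters on static grid-connected networks. With quadratic storage, operator monotone droop curves need bounded energy, while all other smooth curves follow the exponential law (13). Low-order implementations, quantitative bounds on the normal region, and the cost with nonquadratic storage remain open.
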